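# Metrizing Weak Convergence with MMDs: A Proof by Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of a theorem of Simon-Gabriel, Barp, Schölkopf and Mackey. On a locally compact, non-compact Hausdorff space, a kernel whose RKHS lies in $C_0$ metrizes the weak convergence of probability measures exactly when it is continuous and integrally strictly positive definite (∫s.p.d.). The known proof of necessity constructs measures that diffuse to infinity and then locates the mass that they lose. We replace both steps by one separating hyperplane. For sufficiency, one elementary estimate replaces the theorems on product measures and on vague convergence that were cited before. The proof adds no assumption, and it applies whether metrization is defined with sequences or with nets.

## 1 Introduction

Kernel metrics on measures go back at least to Guilbart (1978). A kernel $k$ sends a measure $\mu$ to its kernel mean embedding (KME) $f_\mu$, an element of the reproducing kernel Hilbert space (RKHS) $\mathcal H_k$. Two measures are then compared through their maximum mean discrepancy (MMD), $d_k(\mu,\nu)=\|f_\mu-f_\nu\|_k$.

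MMDs are now routinely used to test hypotheses (Gretton et al., 2012) and to assess samples (Gorham and Mackey, 2017). In such uses, one wants $d_k(P_n,P)\to0$ to mean exactly that $P_n$ converges weakly to $P$. This clearly requires the MMD to distinguish probability measures. On a non-compact space it can require more, which leads to the question behind this paper:

> Why should a statement about the convergence of probability measures force the MMD to distinguish all finite signed measures?

Our answer is that, on a non-compact space, a function that vanishes at infinity has a non-negative supremum. As a result, no hyperplane separates the embedding of a sub-probability measure from the embeddings of the probability measures.

### 1.1 Earlier proofs, contributions and outline

Sriperumbudur (2016, Thm. 3.2) showed that bounded continuous ∫s.p.d. kernels with $\mathcal H_k\subset C_0$ metrize weak convergence on locally compact Polish spaces. Simon-Gabriel et al. (2023) removed the Polish assumption and proved the converse, correcting a claim of Simon-Gabriel and Schölkopf (2018). Their main result is Theorem 7 of the arXiv version, whose text and numbering we follow, and Theorem 9 of the journal version.

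**Theorem 1 (Simon-Gabriel et al., 2023).** *Let $\mathcal X$ be a locally compact, non-compact Hausdorff space, and let $k$ be a kernel on $\mathcal X$ with $\mathcal H_k\subset C_0$. The following are equivalent.*

*(i) $k$ metrizes the weak convergence of probability measures.*

*(ii) $k$ is continuous and ∫s.p.d.*

The only complete argument that we know of is the original one. Barp et al. (2024) summarize the same route to sufficiency, and the theorem is restated in the notes of Lin (2026). The original argument has three parts.

First, sufficiency is assembled from cited results. These are the density of $\mathcal H_k$ in $C_0$, two statements on equicontinuous sets of functionals (Trèves, 1967, Thm. 33.2 and Prop. 32.5), the weak convergence of product measures, and the agreement of vague and weak convergence for probability measures (Berg et al., 1984, Thm. 2.3.3 and Cor. 2.4.3).

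Second, the necessity of ∫s.p.d. is proved by construction. Arrays of points with almost orthogonal features give probability measures of vanishing RKHS norm that avoid a prescribed compact set. These are used to top up the smaller Jordan part of a measure whose embedding is zero. Inner regularity, a lemma on compact neighborhoods and the Portmanteau theorem then show that the resulting sequence does not converge weakly to its MMD limit.

Third, the necessity of continuity is read off from Dirac masses. This is immediate if metrization refers to nets. If it refers to sequences, as in the original definition, that step gives only sequential continuity, which on a general locally compact space is a weaker property.

**Contributions.** Our main contribution is the proof of Lemma 4, which replaces the whole second part by one separation in $\mathcal H_k\times\mathbb R$. We also derive the first part from one estimate (Lemma 2) and the triangle inequality. Finally, we supply the few lines that the third part needs for sequences (Lemma 5).

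Several ingredients are not new.

- The use of the Jordan parts of a measure with zero embedding is due to Simon-Gabriel et al. (2023).
- Our separation step is the argument behind Mazur's (1933) theorem that convex sets have the same weak and norm closures. It is applied to the classical fact that probability measures are vaguely dense among sub-probability measures.
- The closest use of that idea known to us is by Ram and Ramdas (2026). In work on sequential testing, they use the equality of the two closures to replace escaped mass by a finitely supported measure with nearly the same embedding. McCarty (2025, Thm. 1) relates reflexivity to the incompleteness of MMDs. To our knowledge, neither paper derives Theorem 1.
- Lemma 2 is a standard partition-of-unity approximation, akin to the uniformity theorem of Ranga Rao (1962).
- The duality between ∫s.p.d. and density in Lemma 3 is well known (Carmeli et al., 2010; Sriperumbudur et al., 2011).
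- The selection of points in Lemma 5 is familiar from proofs of the Eberlein–Šmulian theorem (e.g., Whitley, 1967).

**Outline.** Section 1.2 gives the definitions and the textbook facts that we use. Section 2 proves sufficiency. Section 3 proves necessity and compares the two proofs. Section 4 shows where the assumptions matter, and Section 5 sums up.

### 1.2 Notation, definitions, standard facts

**Notation.** Throughout, $\mathcal X$ is a locally compact Hausdorff space and scalars are real. We write $C_b$ for the bounded continuous functions with the supremum norm. Its subspace $C_0$ consists of the functions $u$ such that, for every $\epsilon>0$, $|u|\le\epsilon$ outside some compact set.

As in the original theorem, $\mathcal M$ is the space of finite signed regular Borel measures, and $\mathcal P$ is the set of probability measures in $\mathcal M$. We write $\mu(u)=\int u\,d\mu$. A net $(P_\alpha)$ in $\mathcal P$ converges to $P\in\mathcal P$ *weakly* if $P_\alpha(u)\to P(u)$ for all $u\in C_b$, and *vaguely* if this holds for all $u\in C_0$.

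**Kernels.** The letter $k$ always denotes a positive definite kernel with $\mathcal H_k\subset C_0$. Its feature map $\Phi_k(x)=k(\cdot,x)$ satisfies $\langle\Phi_k(x),f\rangle_k=f(x)$. The map $\Phi_k$ is bounded. This is a standing assumption in the original paper, and it also follows from $\mathcal H_k\subset C_0$ by the uniform boundedness principle. The identities
$$k(x,y)=\langle\Phi_k(x),\Phi_k(y)\rangle_k,\qquad \|\Phi_k(x)-\Phi_k(y)\|_k^2=k(x,x)-2k(x,y)+k(y,y)$$
show that $k$ is continuous if and only if $\Phi_k$ is norm-continuous.

**Means, KMEs and MMDs.** Let $\Phi$ be a bounded map from $\mathcal X$ to a Hilbert space $E$, with $\langle\Phi(\cdot),e\rangle$ continuous for each $e\in E$. For $\mu\in\mathcal M$, let $\mu(\Phi)\in E$ be the vector that represents the bounded functional $e\mapsto\mu(\langle\Phi,e\rangle)$. Testing against unit vectors gives
$$\|Q(\Phi)\|\le Q(r)\qquad\text{if } Q\in\mathcal P,\ r\in C_b\text{ and }\|\Phi\|\le r\text{ pointwise}.\tag{1}$$
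The KME of $\mu$ is $f_\mu=\mu(\Phi_k)$. It is characterized by
$$\langle f_\mu,f\rangle_k=\mu(f)\qquad\text{for all }f\in\mathcal H_k,\tag{2}$$
so it equals the usual Bochner integral whenever the latter exists.

The kernel is *∫s.p.d.* if $f_\mu\ne0$ for every non-zero $\mu\in\mathcal M$. It *metrizes weak convergence* if, for all sequences $(P_n)$ and all $P$ in $\mathcal P$, we have $d_k(P_n,P)\to0$ exactly when $P_n\to P$ weakly. We prove sufficiency for nets and assume only sequences for necessity, so Theorem 1 follows under either convention.

**Standard facts.** Besides basic Hilbert space theory and the Jordan decomposition, the proof uses three facts.

- **(F1) Riesz representation** (Rudin, 1987, Thm. 6.19). Integration identifies $\mathcal M$ with the dual of $C_0$.
- **(F2) Separation** (Rudin, 1991, Thms. 3.4 and 3.5). If a point $z$ of a normed space lies outside the closure of a non-empty convex set $G$, then $\ell(z)>\sup_G\ell$ for some continuous linear functional $\ell$. In particular, a subspace is dense if only the zero functional annihilates it.
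- **(F3) Partitions of unity** (Rudin, 1987, Thm. 2.13 and its proof). If open sets $U_1,\dots,U_m$ cover a compact set $K\subset\mathcal X$, there are non-negative $\chi_i\in C_0$, vanishing outside $U_i$, whose sum is at most $1$ on $\mathcal X$ and equals $1$ on $K$.

## 2 Sufficient conditions when $\mathcal H_k\subset C_0$

Weak convergence and MMD convergence both say that the means of certain bounded maps converge. These maps are the functions in $C_b$ in the first case and the feature map in the second. The first lemma handles both cases at once, and the second applies it to kernels.

**Lemma 2.** *Let $P_\alpha\to P$ vaguely in $\mathcal P$. Then $\|P_\alpha(\Phi)-P(\Phi)\|\to0$ for every bounded, norm-continuous map $\Phi$ from $\mathcal X$ to a Hilbert space.*

**Lemma 3.** *Let $k$ be ∫s.p.d., and let $P_\alpha,P\in\mathcal P$ satisfy $P_\alpha(f)\to P(f)$ for all $f\in\mathcal H_k$. Then $P_\alpha\to P$ weakly. If $k$ is continuous, then also $d_k(P_\alpha,P)\to0$.*

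**Proof of Lemma 2.** We may assume that $\|\Phi\|\le1$. Fix $\epsilon>0$ and, by regularity, a compact set $K$ with $P(K)\ge1-\epsilon$. Cover $K$ by finitely many open sets $U_i=\{x:\|\Phi(x)-\Phi(y_i)\|<\epsilon\}$. Take $\chi_i$ as in (F3) and put $\chi=\sum_i\chi_i$. The map
$$\Phi-\sum_i\chi_i\,\Phi(y_i)=\sum_i\chi_i\,\big(\Phi-\Phi(y_i)\big)+(1-\chi)\,\Phi$$
has norm at most $\epsilon+1-\chi$ pointwise. So, by (1),
$$\Big\|Q(\Phi)-\sum_iQ(\chi_i)\,\Phi(y_i)\Big\|\le\epsilon+1-Q(\chi)\qquad\text{for all }Q\in\mathcal P.$$
Use this for $Q=P_\alpha$ and for $Q=P$. Since $P_\alpha(\chi_i)\to P(\chi_i)$ for each $i$, and $P(\chi)\ge1-\epsilon$, we get $\limsup_\alpha\|P_\alpha(\Phi)-P(\Phi)\|\le4\epsilon$. ∎

**Proof of Lemma 3.** If $\mu\in\mathcal M$ annihilates $\mathcal H_k$, then $f_\mu=0$ by (2), so $\mu=0$. By (F1) and (F2), $\mathcal H_k$ is dense in $C_0$. For $u\in C_0$ and $f\in\mathcal H_k$,
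$$|P_\alpha(u)-P(u)|\le|P_\alpha(f)-P(f)|+2\|u-f\|_\infty,$$
so $P_\alpha\to P$ vaguely. Now apply Lemma 2 to each $\Phi\in C_b$ and, if $k$ is continuous, to $\Phi=\Phi_k$. ∎

## 3 Necessary conditions when $\mathcal X$ is non-compact and $\mathcal H_k\subset C_0$

Each condition in Theorem 1(ii) is needed for one direction of the equivalence between weak and MMD convergence.

**Lemma 4.** *If $\mathcal X$ is not compact and $k$ is not ∫s.p.d., then some sequence in $\mathcal P$ converges to some $P\in\mathcal P$ in MMD but not weakly.*

**Lemma 5.** *If $k$ is ∫s.p.d. but not continuous, then some sequence in $\mathcal P$ converges to some $P\in\mathcal P$ weakly but not in MMD.*

Lemma 5 is needed only for the sequential definition of metrization. With nets, it is enough to note that $x\to\xi$ implies $\delta_x\to\delta_\xi$ weakly, and hence $\Phi_k(x)\to\Phi_k(\xi)$.

**Proof of Lemma 4.** Take $\mu\ne0$ with $f_\mu=0$. After multiplying $\mu$ by a non-zero scalar, its Jordan decomposition reads $\mu=P-\nu$, with $P\in\mathcal P$, $\nu\ge0$ and $\nu(\mathcal X)\le1$. Then $f_\nu=f_P$, and by (F1) some $g\in C_0$ has $\nu(g)\ne P(g)$.

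Since $\mathcal X$ is not compact, every $u\in C_0$ has $\sup u\ge0$, and therefore
$$\nu(u)\ \le\ \nu(\mathcal X)\sup u\ \le\ \sup u\ =\ \sup_{Q\in\mathcal P}Q(u).\tag{3}$$
In the Hilbert space $\mathcal H_k\times\mathbb R$, consider the point and the convex set
$$z=\big(f_\nu,\nu(g)\big),\qquad G=\big\{\big(f_Q,Q(g)\big):Q\in\mathcal P\big\}.$$
Every continuous linear functional $\ell$ on this space is the inner product with some $(h,b)$. By (2), inequality (3) for $u=h+bg\in C_0$ says that $\ell(z)\le\sup_G\ell$. By (F2), $z$ lies in the norm closure of $G$. So there is a sequence $(Q_n)$ in $\mathcal P$ with
$$f_{Q_n}\to f_\nu=f_P\qquad\text{and}\qquad Q_n(g)\to\nu(g)\ne P(g).\qquad∎$$

**Proof of Lemma 5.** There are $\xi\in\mathcal X$ and $\epsilon>0$ such that every neighborhood of $\xi$ contains a point $x$ with $\|\Phi_k(x)-\Phi_k(\xi)\|_k\ge\epsilon$. The elements of $\mathcal H_k$ are continuous functions. We can therefore choose $x_1,x_2,\dots$ in turn so that the vectors $v_n=\Phi_k(x_n)-\Phi_k(\xi)$ satisfy
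$$\|v_n\|_k\ge\epsilon\qquad\text{and}\qquad|\langle v_m,v_n\rangle_k|=|v_m(x_n)-v_m(\xi)|<1/n\quad\text{for all }m<n.$$
As $(v_n)$ is bounded, the set of $f$ with $\langle f,v_n\rangle_k\to0$ is a closed subspace. It contains every $v_m$, and every vector orthogonal to all the $v_m$, so it equals $\mathcal H_k$. Thus $f(x_n)\to f(\xi)$ for all $f\in\mathcal H_k$, and $\delta_{x_n}\to\delta_\xi$ weakly by Lemma 3. But $d_k(\delta_{x_n},\delta_\xi)=\|v_n\|_k\ge\epsilon$. ∎

**Proof of Theorem 1.** Assume (ii). Weak convergence implies the convergence assumed in Lemma 3, because $\mathcal H_k\subset C_b$. So does MMD convergence, by (2). By Lemma 3, each of the two implies the other, for nets as well as sequences. Conversely, assume (i). Then $k$ is ∫s.p.d. by Lemma 4, and hence continuous by Lemma 5. ∎

### 3.1 Comparison with the proof of Simon-Gabriel et al.

The table lists what each step uses. Both proofs also rely on (F1), the Jordan decomposition and the density of $\mathcal H_k$ in $C_0$.

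| Step | Original proof | This proof |
|---|---|---|
| Weak implies MMD | Convergence of product measures (cited) | Lemma 2 |
| MMD implies vague | Two results on equicontinuity (cited) | Triangle inequality |
| Vague implies weak | Cited | Lemma 2 again |
| Finding an MMD-convergent sequence | Almost orthogonal arrays and a Gram matrix estimate (their Lem. 10), a case distinction on the masses, topping up $\nu$ | Inequality (3) and one separation |
| Showing that weak convergence fails | Inner regularity, compact neighborhoods (their Lem. 9), Portmanteau theorem | No further argument |

The last row is the purpose of the extra coordinate in $\mathcal H_k\times\mathbb R$. Separating in $\mathcal H_k$ alone would only give some sequence with $f_{Q_n}\to f_P$, possibly the constant sequence $Q_n=P$. One would then have to control where its mass lies. By fixing the test function $g$ first and carrying it along, we obtain MMD convergence and the failure of weak convergence from the same limit. The tool for this step, (F2), is already needed for the density of $\mathcal H_k$. The price is that our sequence is less explicit than the original one.

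## 4 Role of the assumptions: compact spaces and non-Hilbert norms

This section is not needed for Theorem 1.

Non-compactness enters only in (3). On a compact space, (3) fails for $u=-1$ and $\nu=0$, but the rest of the argument survives. Suppose that $\mathcal X$ is compact and that $d_k$ separates $\mathcal P$. A measure that annihilates $\mathcal H_k$ and the constants is a multiple of a difference of two probability measures with equal embeddings, so it is zero. Hence $\mathcal H_k+\mathbb R$ is dense in $C_0=C_b$. Since $P_\alpha(1)=P(1)$, the proofs of Lemmas 3 and 5 go through. So, on a compact space, a kernel with $\mathcal H_k\subset C_0$ metrizes weak convergence exactly when it is continuous and separates $\mathcal P$, in agreement with Simon-Gabriel et al. (2023, Thm. 5).

In Lemma 4, the Hilbert structure ensures that the separating functional is given by a test function. Some property of this kind is indispensable. On $\mathcal X=\{0,1,2,\dots\}$, replace $\mathcal H_k$ by the Banach space $\{f\in C_0:f(0)=0\}$ with the supremum norm. The dual distance between $\mu$ and $\nu$ is $\sum_{n\ge1}|\mu(\{n\})-\nu(\{n\})|$. On $\mathcal P$, it is within a factor $2$ of the $\ell^1$ distance, so it metrizes weak convergence by Scheffé's lemma. Yet it does not distinguish $\delta_0$ from the zero measure.

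## 5 Conclusion

The characterization of the $C_0$ kernels that metrize weak convergence comes down to two uses of the separation theorem. In $C_0$, separation shows that an ∫s.p.d. kernel has a dense RKHS, and a partition of unity then gives sufficiency. In $\mathcal H_k\times\mathbb R$, it shows that probability measures on a non-compact space can approximate any sub-probability measure, both in MMD and on a given test function. An MMD that controls weak convergence must therefore distinguish each probability measure from every other sub-probability measure. Up to scaling, that is the same as distinguishing all finite signed measures.
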